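\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Ren}{\mathsf R_2}
\newcommand{\ent}{\mathsf S}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{\,\|\,}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}

\title{Log-Concave Sampling under a Poincar\'e Inequality:\\ Sublinear Dimension Dependence from a Cold Start}
\author{Claude}
\date{Autonomous unpublished manuscript}

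\begin{document}
\maketitle

\begin{abstract}
Let $\pi$ be a log-concave, $\beta$-log-smooth distribution on $\R^d$ with Poincar\'e constant $1/\alpha$, and let $\kappa=\beta/\alpha$. Altschuler, Chewi, and Zhang showed that $\Ot(\kappa^{5/6}d^{5/3}/\eps^{2/3})$ gradient queries suffice to reach KL error $\eps^2$ from a cold start. Under the same hypotheses we reduce this to $\Ot(\kappa^{2/3}d^{3/5})$, with polylogarithmic dependence on $1/\eps$. The algorithm locates the mean of $\pi$ with a system of replicas whose common translation is computed by accelerated optimization.

We also prove that every algorithm needs $\Omega(\min\{\sqrt{\kappa d},d\})$ queries, even when it is given a mode. Hence the subpolynomial dimension dependence recently found for strongly log-concave targets does not extend to this class. For bounded $\kappa$ and a small fixed KL error per coordinate, our bounds match at $\widetilde\Theta(\sqrt d)$.
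\end{abstract}

\tableofcontents

\section{Introduction}

How many evaluations of $\nabla V$ does it take to sample from $\pi\propto e^{-V}$ on $\R^d$? We study this question when $0\preceq\nabla^2V\preceq\beta I$ and $\pi$ satisfies a Poincar\'e inequality with constant $1/\alpha$. The algorithm starts from a law $\mu_0$, and the parameters are
\[
\kappa=\beta/\alpha,\qquad \Delta\ge\log\bigl(1+\chi^2(\mu_0\mm\pi)\bigr).
\]
A Gaussian centered at a mode has $\Delta=\Ot(d)$. We call this a cold start.

This is the setting of the acceleration theorem of Altschuler, Chewi, and Zhang \cite[Theorem 5.11]{ACZ25}, the formal version of their Theorem 1.1. By discretizing the underdamped Langevin diffusion, they reach KL error $\eps^2$ with
\begin{equation}\label{eq:acz}
\Ot\bigl(\kappa^{5/6}(d+\Delta)^{1/3}\Delta^{4/3}\eps^{-2/3}\bigr)
\end{equation}
gradient queries. From a cold start this is $\Ot(\kappa^{5/6}d^{5/3}\eps^{-2/3})$.

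\paragraph{The price of a cold start.}
Much faster samplers are now known under either of two additional assumptions. If $V$ is strongly convex, then $\Ot(\kappa^{2/3}d^{1/3})$ queries suffice \cite{CCRZ26}, and $d^{o(1)}$ suffice at fixed conditioning and accuracy \cite{Ope26}. If the start is warm, meaning $\Delta=O(1)$, then $\Ot(\kappa^{1/2}d^{1/4})$ suffice \cite{CCLZ26,YGC26}.

With neither assumption, $V$ may grow only linearly, and the initial point may lie $d$ standard deviations from the mean. The effective condition number is then $\kappa d$, and the published methods that we know of need at least order $d$ queries. We show that part of this cost can be removed and that part of it cannot.

\subsection{Contribution}

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
From a cold start, $\Ot(\kappa^{2/3}d^{3/5})$ gradient queries suffice to reach KL error $\eps^2$. The dependence on $1/\eps$ is polylogarithmic.
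\end{theorem}

For general $\Delta$ the bound is $\Ot(\sqrt{\kappa\Delta}+\kappa^{2/3}\min\{d^{3/5},d^{1/3}\Delta^{2/3}\})$. Up to logarithms, this is never larger than \eqref{eq:acz}.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Every randomized algorithm that queries $(V,\nabla V)$ needs $\Omega(\min\{\sqrt{\kappa\Delta},\Delta,d\})$ queries to reach total variation error $1/4$. Starting from a known mode, it needs $\Omega(\min\{\sqrt{\kappa d},d\})$.
\end{theorem}

The table compares cold-start bounds for this class, with logarithms omitted.
\begin{center}
\begin{tabular}{ll}
\toprule
Source & Queries\\
\midrule
\cite[Theorem 5.11]{ACZ25} & $\kappa^{5/6}d^{5/3}\eps^{-2/3}$\\
Proximal sampler with \cite{Ope26,GYH26}, fixed $\eps$ & $(\kappa d)^{1+o(1)}$\\
\cite{CCRZ26} through Lemma~\ref{lem:prox} below & $\kappa^{2/3}d$\\
Theorem~\ref{thm:upper} & $\kappa^{2/3}d^{3/5}$\\
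\midrule
Lower bound for $\kappa\le d$, Theorem~\ref{thm:lower} & $\kappa^{1/2}d^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}

\paragraph{Sharpness.}
The two theorems match up to logarithms in two regimes, provided $\kappa$ exceeds a universal constant. If $\kappa^{1/3}d^{6/5}\le\Delta\le d^2/\kappa$, the complexity is $\widetilde\Theta(\sqrt{\kappa\Delta})$. If $\kappa$ is bounded and the goal is KL error $\theta d$ for a small fixed $\theta$, up to an event of probability $1/4$, the cold-start complexity is $\widetilde\Theta(\sqrt d)$.

For high accuracy from a cold start with $\kappa\le d$, a gap of $\kappa^{1/6}d^{1/10}$ remains, and we do not close it. On the smaller class of strongly convex potentials, \cite{CCRZ26} already gives a better bound than ours. The lower bound shows that its $d^{1/3}$ dependence is impossible on the class considered here.

\subsection{Techniques}

\paragraph{Finding the mean is enough.}
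Multiplying $\pi$ by a wide Gaussian centered near its mean changes it little in R\'enyi divergence (Lemma~\ref{lem:renyi}). We therefore keep an estimate of the mean and halve its error repeatedly. If the error is $D$ standard deviations, one halving needs only a sample whose KL error is a small multiple of $D$.

\paragraph{Low accuracy is cheap.}
We generate such samples by Hamiltonian dynamics, discretized with exponentially distributed step sizes. For this choice a modified energy is conserved in expectation to fourth order, although the gradient is only Lipschitz. One halving then costs $\Ot(\kappa^{2/3}(dD)^{1/3}+\sqrt{\kappa d})$.

\paragraph{Replicas.}
When $D$ is large, the work lies in carrying the sample over a long distance. Optimization does this faster than sampling, but it ignores entropy and so moves toward the wrong point. We take about $d/D$ replicas, sample their shape, and optimize only their common translation. The entropy lost is $\Ot(d)$ in total, hence $O(D)$ per replica. One halving now costs $\Ot(\kappa^{2/3}d/\sqrt D)$. The two costs cross at $D=d^{4/5}$, which explains the exponent $3/5$.

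\paragraph{Lower bound.}
A random quadratic with condition number $\kappa\Delta$ is hard to minimize, but its Gibbs measure has a large Poincar\'e constant. We add a confining term that repairs this constant. The term is switched off, without losing convexity, at every point that a fast algorithm can find.

\subsection{Related work}

\paragraph{Accelerated entropy decay.}
Lu \cite{Lu26} proved ballistic entropy decay for the underdamped diffusion by controlling the second time derivative of a Wasserstein distance. Mitra, Srinivasan, Wang, and Wibisono \cite{MSWW26} obtained a time-averaged KL inequality for exact Hamiltonian flow. Lemma~\ref{lem:flight} is the force-free case of their computations, and \S\ref{sec:low} follows their strategy. Bou-Rabee \cite{Bou26} gives a discrete entropy estimate under a Lipschitz Hessian. Randomized integrators for sampling appear in \cite{SL19,BM25}.

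\paragraph{Other samplers.}
The work \cite{Ser26} studies subpolynomial complexity under a Poincar\'e inequality with a supplied initializer and makes no claim for a cold start. The bouncy particle sampler of \cite{LL26} has square-root dependence on the condition number, and the rounding method of \cite{LPST26} has polylogarithmic dependence. Both pay higher powers of $d$, so they become preferable only when $\kappa$ is a large power of $d$.

\paragraph{Other ingredients.}
Dividing an accelerated method into outer and inner loops through a Moreau envelope is the idea of Catalyst \cite{LMH15}. Lemma~\ref{lem:renyi} uses the transport remainder of Cordero-Erausquin \cite{Cor17}; see \cite{KV26} for related estimates on Gaussian cooling. Wishart matrices were used for query lower bounds in \cite{BHSW20} and, for sampling, in \cite{CDLLN24}.

\section{Preliminaries}

We write $\Ren=\log(1+\chi^2)$, and $\ent$ denotes differential entropy. The symbols $C,c,\lesssim,O(\cdot)$ refer to universal constants. In \S\ref{sec:app}, $\Ot$ hides powers of $\log(2\kappa d\Delta/\eps)$. Query counts are in expectation.

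\begin{assumption}\label{as}
The potential $V$ is $C^2$ with $0\preceq\nabla^2V\preceq\beta I$. The measure $\pi\propto e^{-V}$ satisfies $\operatorname{var}_\pi f\le\alpha^{-1}\E_\pi|\nabla f|^2$ for all smooth $f$. The algorithm knows $\alpha$, $\beta$, and $\Delta\ge1$, and can draw from a law $\mu_0$ with $\Ren(\mu_0\mm\pi)\le\Delta$.
\end{assumption}

Outside \S\ref{sec:lower} we rescale so that $\beta=1$. The Poincar\'e constant is then at most $\kappa$, and $\kappa\ge1$. For the analysis we normalize $\int e^{-V}=1$. Let $m$ and $\Sigma\preceq\kappa I$ be the mean and covariance of $\pi$. By Jensen's inequality and $\E_\pi\nabla V=0$,
\begin{equation}\label{eq:mean}
V(m)\le\E_\pi V=\ent(\pi)\le\tfrac d2\log(2\pi e\kappa),\qquad|\nabla V(m)|\le\sqrt{\kappa d}.
\end{equation}
In particular, $\cN(x_\star,I)\le(e\kappa)^{d/2}\pi$ for a mode $x_\star$.

Every $1$-Lipschitz $f$ satisfies $\E_\pi\exp((f-\E_\pi f)/\sqrt\kappa)\le3$ \cite{BL97}. Hence
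\begin{equation}\label{eq:conc}
\pi\bigl(|x-m|>\sqrt\kappa(\sqrt d+t)\bigr)\le3e^{-t},\qquad W_1(\mu,\pi)\le\sqrt\kappa\,\bigl(\KL(\mu\mm\pi)+2\bigr).
\end{equation}
We also use $W_2^2(\mu,\pi)\le2\kappa\chi^2(\mu\mm\pi)$ \cite{Liu20} and the weak triangle inequality \cite[\S2]{ACZ25}
\begin{equation}\label{eq:tri}
\KL(\mu\mm\pi)\le2\KL(\mu\mm\nu)+\Ren(\nu\mm\pi).
\end{equation}
If $F$ is convex on $\R^n$ with minimum $0$ and $\nu\propto e^{-F}$, then dilating by $2$ about the minimizer gives
\begin{equation}\label{eq:dil}
\E_\nu e^{F/2}\le2^n.
\end{equation}

\paragraph{The proximal sampler.}
Let $\pi_{y,\eta}\propto\exp(-V(x)-|x-y|^2/2\eta)$. Its condition number is at most $1+\eta$. The kernel $\mathsf P_\eta$ of \cite{LST21} sends $x$ to a draw from $\pi_{y,\eta}$, where $y\sim\cN(x,\eta I)$. It is reversible for $\pi$, does not increase $W_2$, and contracts $\chi^2(\cdot\mm\pi)$ by the factor $(1+\eta/\kappa)^{-2}$ \cite{CCSW22}.

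We use two published algorithms as subroutines.

\begin{theorem}[\cite{CCRZ26}]\label{thm:exact}
Given the minimizer of a strongly convex $C^2$ potential on $\R^d$ with condition number $K$, one can sample its Gibbs measure to total variation error $\delta$ with $K^{2/3}d^{1/3}\operatorname{polylog}(Kd/\delta)$ gradient queries.
\end{theorem}

The minimizer need not be given. Accelerated gradient descent \cite{Nes83} finds a point with inverse-polynomial gradient in $\Ot(\sqrt K)$ queries. A linear tilt of that size makes the point an exact minimizer and changes the measure negligibly.

\begin{theorem}[\cite{All18}]\label{thm:kat}
Suppose that $f_1,\dots,f_M$ are convex and $L$-smooth. Then $M^{-1}\sum_if_i(w)+\frac12|w-z|^2$ can be minimized to expected error $\zeta$ times the initial error with $O((M+\sqrt{ML})\log(1/\zeta))$ evaluations of individual gradients.
\end{theorem}

\section{A low-accuracy Hamiltonian sampler}\label{sec:low}

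In this section $F:\R^n\to\R$ is $K^{-1}$-strongly convex, $g=\nabla F$ is $1$-Lipschitz, and $\nu\propto e^{-F}$. Any potential with condition number $K$ has this form after rescaling. For the analysis we take $\min F=0$, so that $|g|^2\le2F$.

\subsection{Main result}

Let $\tau_1,\tau_2,\dots$ be exponential with mean $h$, and let $\xi_0,\xi_1,\dots$ be standard Gaussian vectors, all independent. An \emph{epoch} started at $x_0$ sets $p_0=\xi_0-hg(x_0)$ and runs
\begin{equation}\label{eq:alg}
x_k=x_{k-1}+\tau_kp_{k-1},\qquad p_k=p_{k-1}-\tau_kg(x_k)+h^2\xi_k,\qquad1\le k\le N.
\end{equation}
It returns $x_J$, where $J\in\{1,\dots,N\}$ is independent and $\mathbb P(J=j)\propto N+1-j$.

\begin{theorem}\label{thm:low}
Let $0<D\le n$. For a small enough universal $c$, set
\[
h=c\min\{(D/n)^{1/2},\,(D/n)^{1/3}K^{-1/6}\},\qquad N=\lceil4\sqrt K/h\rceil.
\]
An epoch uses $O(K^{2/3}(n/D)^{1/3}+\sqrt{Kn/D})$ gradients and satisfies
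\[
\KL(\law x_J\mm\nu)\le\tfrac45\KL(\law x_0\mm\nu)+\tfrac1{10}D.
\]
\end{theorem}

We have $\KL(\cN(x,I)\mm\nu)\le\frac K2|g(x)|^2+\frac n2\log K$ for every $x$. So logarithmically many epochs reach KL error $D$.

The noise $h^2\xi_k$ makes the method tolerate inexact gradients. Suppose that, at every query point, the gradient error has expected norm at most $\zeta$. Then each update changes by at most $\zeta/h$ in total variation, and these errors add over the updates.

\subsection{Two one-step estimates}

Both lemmas are proved in Appendix~\ref{app:low}. Write $H(x,p)=F(x)+\frac12|p|^2$ and $\boldsymbol\nu=\nu\otimes\cN(0,I)$.

\begin{lemma}[Modified energy]\label{lem:energy}
For $h\le1$ there is a function $\widetilde H=H+h\ip{g(x),p}+O(h^2H)$ such that one step $(x,p)\mapsto(x',p')$ of \eqref{eq:alg} satisfies
\[
\E\widetilde H(x',p')\le\widetilde H(x,p)+Ch^4\,(H(x,p)+n).
\]
\end{lemma}

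\begin{lemma}[Free flight]\label{lem:flight}
Let $(X,P)$ have finite second moments and finite entropy. Put $X_t=X+tP$ and $\phi(t)=\frac12W_2^2(\law X_t,\nu)$, and let $T_t$ be the optimal map from $\law X_t$ to $\nu$. Then $\phi'(t)=\E\ip{P,X_t-T_t(X_t)}$, and
\[
\phi'(t)-\phi'(0)\le\int_0^t\bigl\{2\KL(\law(X_s,P)\mm\boldsymbol\nu)-3\KL(\law X_s\mm\nu)+\E F(X_s)-\E_\nu F\bigr\}\,ds.
\]
\end{lemma}

\subsection{Entropy contraction}

\begin{proof}[Proof of Theorem~\ref{thm:low}]
A subscript $\tau$ denotes conditioning on the step sizes. Define
\begin{gather*}
A_k=\KL(\law_\tau x_k\mm\nu),\qquad\cD_k=\KL(\law_\tau(x_k,p_k)\mm\boldsymbol\nu),\\
f_k=\E_\tau F(x_k)-\E_\nu F,\qquad b_k=\E_\tau\ip{g(x_k),p_k}.
\end{gather*}
These depend only on $\tau_1,\dots,\tau_k$. Assume $A_0<\infty$, and put
\[
\cE=(h^2+Nh^4)(n+A_0),\qquad\cE'=\cE+\sqrt{\cE A_0}.
\]
Our parameters give $h^2+Nh^4\le6c^2D/n$.

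\emph{The total entropy hardly grows.}
By \eqref{eq:dil} and the variational formula for KL, $\E H(x_0,p_0)\lesssim n+A_0$. For small $h$ we have $H/2\le\widetilde H\le2H$. Lemma~\ref{lem:energy} and Gr\"onwall's inequality then give, for $k\le N$,
\[
\E H(x_k,p_k)\lesssim n+A_0,\qquad\E\widetilde H(x_k,p_k)-\E\widetilde H(x_0,p_0)\le C\cE.
\]
Given the step sizes, each update consists of two shears and the addition of independent noise. It therefore cannot decrease differential entropy. Since $\cD_0\le A_0+C\cE$ and $b_0\le0$,
\[
\E\cD_k\le\cD_0+\E H(x_k,p_k)-\E H(x_0,p_0)\le A_0+C\cE+h\E|b_k|.
\]
A law with mean $v$ has KL divergence at least $|v|^2/2$ from $\cN(0,I)$. Applying this to $p_k$ given $x_k$ yields $b_k^2\le2\cD_k\,\E_\tau|g(x_k)|^2$. Thus $h\E|b_k|\lesssim(\cE\,\E\cD_k)^{1/2}$, and solving the resulting quadratic inequality gives
\begin{equation}\label{eq:Dk}
\E\cD_k\le A_0+C\cE',\qquad h\E|b_k|\le C\cE'.
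\end{equation}

By smoothness, $|f_{k+1}-f_k|\le\tau_{k+1}|b_k|+\frac12\tau_{k+1}^2\E_\tau|p_k|^2$. As $\tau_{k+1}$ is independent of the past,
\begin{equation}\label{eq:fk}
\E\bigl[(1+\tau_{k+1}/h)\,|f_{k+1}-f_k|\bigr]\le C\cE'.
\end{equation}
Set $\tau_0=h$. For $k\ge1$ we have $\E[\tau_kf_{k-1}]=h\E f_{k-1}$. So \eqref{eq:fk} implies, for $0\le k<N$,
\begin{equation}\label{eq:tauf}
\E[\tau_kf_k]=h\E f_{k+1}+O(h\cE').
\end{equation}

\emph{The position entropy drops.}
Let $T_k$ be the optimal map from $\law_\tau x_k$ to $\nu$. Put
\[
\phi_k=\tfrac12W_2^2(\law_\tau x_k,\nu),\qquad s_0=0,\qquad s_k=\E_\tau\ip{p_{k-1},x_k-T_k(x_k)}.
\]
Convexity gives $\ip{g(x),x-T_k(x)}\ge F(x)-F(T_k(x))$. Hence
\[
\E_\tau\ip{p_k,x_k-T_k(x_k)}\le s_k-\tau_kf_k.
\]
Apply Lemma~\ref{lem:flight} to $(x_k,p_k)$, and average over $\tau_{k+1}$ using $\E\int_0^{\tau_{k+1}}B(t)\,dt=h\E B(\tau_{k+1})$. At the end of the flight the joint KL divergence is $\cD_k+f_{k+1}-f_k$. We obtain $\E\phi_{k+1}-\E\phi_k=h\E s_{k+1}$ and
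\begin{align*}
\E s_{k+1}-\E s_k&\le-\E[\tau_kf_k]+h\E\bigl[2(\cD_k+f_{k+1}-f_k)-3A_{k+1}+f_{k+1}\bigr]\\
&\le h\,(2A_0-3\E A_{k+1}+C\cE'),
\end{align*}
where the last step uses \eqref{eq:Dk}--\eqref{eq:tauf}. Talagrand's inequality gives $\phi_0\le KA_0$. Summing twice,
\[
0\le\E\phi_N\le KA_0+h^2\sum_{j=1}^N(N+1-j)\,(2A_0-3\E A_j+C\cE').
\]
Since $h^2N^2\ge16K$, it follows that $\E A_J\le\frac{17}{24}A_0+C\cE'\le\frac34A_0+C'\cE$. Finally, $\cE\le6c^2(D+A_0)$, and $\KL(\law x_J\mm\nu)\le\E A_J$ by convexity of KL.
\end{proof}

\section{Application to sampling from a cold start}\label{sec:app}

\subsection{Main result}

\begin{theorem}\label{thm:upper}
Adopt Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] For every $\eps\in(0,1)$, there is an algorithm whose output law $\hat\mu$ satisfies $\KL(\hat\mu\mm\pi)\le\eps^2$, using
\[
\Ot\Bigl(\sqrt{\kappa\Delta}+\kappa^{2/3}\min\{d^{3/5},\,d^{1/3}\Delta^{2/3}\}\Bigr)
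\]
gradient queries.
\item[(ii)] Fix $\theta\in(0,1)$, and let $d$ be large in terms of $\theta$. With $\Ot(\sqrt{\kappa\Delta}+\kappa^{2/3}\sqrt{d/\theta})$ gradient queries, one can come within total variation $1/4$ of a law $\mu$ with $\KL(\mu\mm\pi)\le\theta d$.
\end{enumerate}
\end{theorem}

Below, $\delta$ is a small inverse polynomial in $\kappa d\Delta/\eps$. Each subroutine also pays the logarithm of an initial gradient norm. Unless an earlier subroutine has failed, these norms are polynomial in $1/\delta$ with probability $1-\delta$, by \eqref{eq:mean}, \eqref{eq:conc}, and the energy bound in \S\ref{sec:low}. If a norm exceeds that polynomial, we stop and count the run as a failure.

\subsection{From a good center to a sample}

The next two lemmas are proved in Appendix~\ref{app:app}. The first improves on the elementary bound $(|y-m|^2+\kappa d)/2\eta$.

\begin{lemma}[Gaussian restriction]\label{lem:renyi}
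Let $t_0=\kappa\log(3d)$ and $\eta\ge8t_0$. For every $y\in\R^d$,
\[
\Ren(\pi_{y,\eta}\mm\pi)\le\frac{|y-m|^2}\eta+\frac{16t_0^2d}{\eta^2}+1.
\]
\end{lemma}

\begin{lemma}[Long proximal steps]\label{lem:prox}
Let $a\ge1$, $\Ren(\mu\mm\pi)\le a$, and $\eta=\kappa(a+\log(1/\delta))$. Then $\KL(\mu\mathsf P_\eta^k\mm\pi)\le5\delta$ for all $k\ge\log_2(a/\delta)$.
\end{lemma}

Call $y$ a \emph{$D$-center} if $|y-m|\le10^3\sqrt\kappa\,D$. Put $D_*=C_0d^{3/8}$ for a large universal $C_0$. By Lemma~\ref{lem:renyi}, a $D$-center with $D\ge D_*$ satisfies
\begin{equation}\label{eq:center}
\Ren(\pi_{y,\eta_D}\mm\pi)\le2D,\qquad\text{where }\eta_D=10^6\kappa D.
\end{equation}

\subsection{Replicas with an optimized translation}

\begin{lemma}\label{lem:replica}
Let $d^{2/3}\le D\le d\log(e\kappa)$. Given a $D$-center, one can come within total variation $0.01$ of a law $\mu$ with $\KL(\mu\mm\pi)\le2D$, using $\Ot(\kappa^{2/3}d/\sqrt D)$ gradient queries.
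\end{lemma}

\begin{proof}
Translate the center to the origin, and set
\[
\eta=\frac{\kappa d}D\ge1,\qquad L=\frac{10^6D^2}d,\qquad M=\Bigl\lceil\frac dD\log\bigl(e^2\eta(1+L)\bigr)\Bigr\rceil,\qquad\sigma=\sqrt{L/M}.
\]
For $u=(u_1,\dots,u_M)\in\R^{Md}$ and $z,w\in\R^d$, define
\[
\Psi(u,z,w)=\sum_{i=1}^MV(u_i+\sigma w)+\tfrac12|w-z|^2,\qquad F(u,z)=\min_w\Psi(u,z,w)+\frac{|u|^2+|z|^2}{2\eta}.
\]
The function $\Psi$ is jointly convex, and it is $1$-smooth in $(u,z)$ for fixed $w$. Hence $\min_w\Psi$ is convex and $1$-smooth, and $F$ has condition number at most $1+\eta$. Let $w_\star(u,z)$ be the minimizing $w$, and let $\nu\propto e^{-F}$.

\emph{Algorithm.}
Use Theorem~\ref{thm:low} to draw $(u,z)$ from a law $\hat\nu$ with $\KL(\hat\nu\mm\nu)\le d$. Draw $w\sim\cN(w_\star(u,z),(1+L)^{-1}I)$ and set $X_i=u_i+\sigma w$. Return $X_i$ for a uniformly random index $i$. Assume for now that $w_\star$ is computed exactly.

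\emph{Accuracy.}
We compare the law of $(X_1,\dots,X_M,z,w)$ with the probability density
\[
\rho=\prod_ie^{-V(x_i)}\cdot\frac{e^{-|z|^2/2\eta}}{(2\pi\eta)^{d/2}}\cdot\frac{e^{-|w-z|^2/2}}{(2\pi)^{d/2}}.
\]
The map $(u,z,w)\mapsto(X,z,w)$ is a shear, so $\ent(X,z,w)=\ent(\hat\nu)+\frac d2\log\frac{2\pi e}{1+L}$. Also, $\Psi$ is $(1+L)$-smooth in $w$, so $\E\Psi\le\E\min_w\Psi+d/2$. Dropping the nonnegative term $|u|^2/2\eta$ from $F$, we get
\begin{equation}\label{eq:rep}
\KL(\law(X,z,w)\mm\rho)\le\E_{\hat\nu}F-\ent(\hat\nu)+\tfrac d2\log\bigl(2\pi\eta(1+L)\bigr).
\end{equation}

By the Gibbs variational principle, $\E_{\hat\nu}F-\ent(\hat\nu)\le d+\E_{\nu'}F-\ent(\nu')$ for every trial law $\nu'$. Choose $\nu'$ so that the $u_i+m$ have law $\pi$ and $z\sim\cN(m/\sigma,I)$, all independently. Bound the minimum over $w$ by its value at $m/\sigma$. Since $\E_\pi V=\ent(\pi)$ and $|m|^2/\sigma^2\le M\kappa d$,
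\[
\E_{\nu'}F-\ent(\nu')\le-\frac d2\log(2\pi)+\frac{M\tr\Sigma+|m|^2/\sigma^2+d}{2\eta}\le-\frac d2\log(2\pi)+\frac32MD.
\]
Thus \eqref{eq:rep} is at most $\frac32MD+\frac d2\log(e^2\eta(1+L))\le2MD$. The $X$-marginal of $\rho$ is $\pi^{\otimes M}$. Data processing and superadditivity of KL give $\sum_i\KL(\law X_i\mm\pi)\le2MD$. By convexity, the output has KL error at most $2D$.

\emph{Cost.}
We have $M=\Ot(d/D)$, and the dimension is $n=(M+1)d$. So Theorem~\ref{thm:low} evaluates $\nabla F$ at
\[
\Ot\bigl(\eta^{2/3}M^{1/3}+\sqrt{\eta M}\bigr)=\Ot(\kappa^{2/3}d/D)
\]
points. The gradient of $\min_w\Psi$ is $((\nabla V(u_i+\sigma w_\star))_i,\,z-w_\star)$. To approximate $w_\star$, apply Theorem~\ref{thm:kat} to $f_i(w)=MV(u_i+\sigma w)$, which is $L$-smooth. Any inverse-polynomial accuracy costs $\Ot(M+\sqrt{ML})=\Ot(\sqrt D)$ queries, because $D\ge d^{2/3}$.

By the discussion after Theorem~\ref{thm:low}, and the Gaussian noise in $w$, a suitable inverse-polynomial accuracy changes the output by at most $0.01$ in total variation.
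\end{proof}

\subsection{Halving the distance to the mean}

\begin{lemma}\label{lem:halve}
Let $D\ge D_*$. Given a $D$-center, one can find a $(D/2)$-center with probability at least $1-\delta$. The number of queries is
\[
\begin{cases}
\Ot(\sqrt{\kappa D})&\text{if }D\ge d\log(e\kappa),\\
\Ot(\kappa^{2/3}d/\sqrt D)&\text{if }d^{4/5}\le D<d\log(e\kappa),\\
\Ot(\kappa^{2/3}d^{3/5})&\text{if }D<d^{4/5}.
\end{cases}
\]
\end{lemma}

\begin{proof}
Let $y$ be the center. We first generate a point $X_0$ whose law is within total variation $0.01$ of some $\mu$ with $\KL(\mu\mm\pi)\le3D$.

In the first case, minimize $V+|\cdot-y|^2/2\eta_D$ to error $D$ by accelerated gradient descent. This costs $\Ot(\sqrt{\kappa D})$, and the result $\hat x$ has $V(\hat x)\le V(m)+\frac32D$. By smoothness and \eqref{eq:mean}, $\mu=\cN(\hat x,I)$ has KL error at most $\frac32D+\frac d2\log(e\kappa)\le2D$.

In the second case, use Lemma~\ref{lem:replica}.

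In the third case, sample $\pi_{y,\eta_D}$ to KL error $D/2$ by Theorem~\ref{thm:low}, and apply \eqref{eq:tri} and \eqref{eq:center}. This costs $\Ot(\kappa^{2/3}(dD)^{1/3}+\sqrt{\kappa d})$, which is within the stated bound.

Next, let $k=\lceil3d/D^2\rceil$. Run $\mathsf P_\kappa$ from $X_0$, and let $\bar X$ be the average of $X_0,\dots,X_{k-1}$. For a stationary copy of the chain, correlations at lag $j$ are at most $2^{-j}$. Its average therefore has mean squared error at most $3\kappa d/k$. Since $\mathsf P_\kappa$ does not increase $W_2$, the chain started from $\mu$ can be coupled to the stationary one with expected distance at most $W_1(\mu,\pi)$ at every step. By \eqref{eq:conc},
\[
\E|\bar X-m|\le\sqrt\kappa\,(3D+2+D)\le5\sqrt\kappa\,D.
\]
Implement the $k-1$ steps by Theorem~\ref{thm:exact}, with total error $0.01$. In the first two cases $k=1$, since $D^2\ge C_0d^{3/8}d^{4/5}$. In the third case $k\lesssim d^{1/4}$, so these steps cost $\Ot(\kappa^{2/3}d^{7/12})$.

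Write $r=10^3\sqrt\kappa\,D$. By Markov's inequality, $|\bar X-m|\le r/6$ with probability at least $0.9$. Generate $O(\log(1/\delta))$ independent candidates. With probability $1-\delta$, a majority lie within $r/6$ of $m$. Return any candidate that is within $r/3$ of a majority of the candidates. Such a candidate exists and lies within $r/2$ of $m$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Draw $Y\sim\mu_0$, and let $D_0=D_*+\sqrt d+\Delta+2\log(3/\delta)$. Every event $B$ satisfies $\mu_0(B)\le(e^\Delta\pi(B))^{1/2}$. So \eqref{eq:conc} gives $|Y-m|\le\sqrt\kappa D_0$ with probability at least $1-\delta$, and also $\E|Y-m|^4\lesssim\kappa^2D_0^4$.

\emph{Total variation.}
If $\Delta\le d^{2/5}$, apply Lemma~\ref{lem:prox} to $\mu_0$ and implement each step by Theorem~\ref{thm:exact}. The cost is $\Ot((\kappa\Delta)^{2/3}d^{1/3})$.

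Otherwise, start from the $D_0$-center $Y$ and apply Lemma~\ref{lem:halve} until we hold a $D$-center $y$ with $D\in[D_*,2D_*)$. There are logarithmically many rounds, with total cost $\Ot(\sqrt{\kappa\Delta}+\kappa^{2/3}d^{3/5})$. By \eqref{eq:center}, Lemma~\ref{lem:prox} applies to $\pi_{y,\eta_D}$ with $a=2D$. Drawing from this law and running the proximal steps costs $\Ot((\kappa D_*)^{2/3}d^{1/3})=\Ot(\kappa^{2/3}d^{7/12})$.

In both cases the result $\hat X$ is within $\delta'=\Ot(\sqrt\delta)$ of $\pi$ in total variation.

\emph{KL divergence.}
Replace $\hat X$ by $Y$ if $|\hat X-Y|>2\sqrt\kappa D_0$, and call the resulting law $\mu$. It is within $O(\delta')$ of $\pi$ in total variation, and its fourth moment about $m$ is $O(\kappa^2D_0^4)$. Hence $W_2^2(\mu,\pi)\lesssim\kappa D_0^2\sqrt{\delta'}$.

Output a draw from $\hat\mu=\mu*\gamma_s$, where $\gamma_s=\cN(0,sI)$. Convexity of $V$ gives $\pi*\gamma_s\le\pi\exp(s|\nabla V|^2/2)$. Using $\E_\pi|\nabla V|^2\le d$, for $s\le1$ we get
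\[
\KL(\hat\mu\mm\pi)\le\KL(\hat\mu\mm\pi*\gamma_s)+\frac s2\E_{\hat\mu}|\nabla V|^2\le\frac{W_2^2(\mu,\pi)}{2s}+Cs\bigl(d+W_2^2(\mu,\pi)\bigr).
\]
Taking $s=c\eps^2/d$ and then $\delta$ small proves (i).

For (ii), enlarge $D_0$ to be at least $d$. Stop halving when $D\in(\theta d/4,\theta d/2]$, and return the output of Lemma~\ref{lem:replica}. For large $d$, only the first two cases of Lemma~\ref{lem:halve} occur.
\end{proof}

\section{A lower bound for all first-order algorithms}\label{sec:lower}

\subsection{Main result}

The algorithm may be randomized and adaptive, and each query returns $(V(x),\nabla V(x))$. It knows $\alpha$, $\beta$, and the density of $\mu_0$. Its computation is unrestricted.

\begin{theorem}\label{thm:lower}
There is a universal $c>0$ such that the following hold for $\kappa,\Delta,d\ge1/c$.
\begin{enumerate}
\item[(i)] An algorithm with total variation error at most $1/4$ on every instance of Assumption~\ref{as} makes at least $c\min\{\sqrt{\kappa\Delta},\Delta,d\}$ expected queries on some instance.
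\item[(ii)] Consider the potentials in Assumption~\ref{as} that are minimized at $0$, with $\mu_0=\cN(0,I/\beta)$. Suppose that on each of them the output is within total variation $1/4$ of a law with KL error at most $cd$. Then the algorithm makes at least $c\min\{\sqrt{\kappa d},d\}$ expected queries on one of them.
\end{enumerate}
\end{theorem}

\subsection{A quadratic that is hard to minimize}

Fix a large universal integer $k$. Let $n$ be large, $1\le b\le n$, and $D=\Lambda n^2/b$ with $\Lambda=2\cdot10^4$. Note that $D\ge\Lambda n$. Let $W$ be an $n\times n$ Wishart matrix with identity scale and $N=n-1+k$ degrees of freedom. Define
\[
H=\frac bnW,\qquad f(x)=\frac12\ip{x,Hx}-\sqrt{2Dkb/n}\;x_1.
\]
We use standard Wishart facts from \cite[Chapter 3]{Mui82}. The variable $1/(W^{-1})_{11}$ has law $\chi^2_k$, and $-\min f=Dk\,(W^{-1})_{11}$. Moreover $\E\tr W^{-1}=n/(k-2)$ and $\E\det W^{-1}\le1/n!$. Combining these with the usual operator norm bound, the following hold together with probability at least $0.96$:
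\begin{equation}\label{eq:good}
0.9D\le-\min f\le1.1D,\quad H\preceq9bI,\quad\tr H^{-1}\le D/\Lambda,\quad\det(H/b)\ge e^{-2n}.
\end{equation}

\begin{lemma}\label{lem:wishart}
There is a universal $c_0>0$ with the following property. If an algorithm queries $(f,\nabla f)$ at $T\le c_0n$ points, then with probability at least $0.98$ all of them satisfy $f\ge-0.3D$.
\end{lemma}

\begin{proof}
Suppose that $W$ had $N+3k$ degrees of freedom instead. Then $-\min f$ would have the law of $Dk/\chi^2_{4k}$, and the claim would hold with probability $0.99$. The event in question is determined by the transcript. It therefore suffices to show that the two transcript laws are within $0.01$ in total variation.

Fix the random seed. By Gram--Schmidt, we may assume that the algorithm observes $Wv_t$ for adaptively chosen orthonormal vectors $v_t$. In an orthonormal basis beginning with $v_1$,
\[
W=\begin{pmatrix}s&\sqrt s\,\xi^{\mathsf T}\\\sqrt s\,\xi&\xi\xi^{\mathsf T}+W'\end{pmatrix}.
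\]
Here $s\sim\chi^2_N$, $\xi$ is standard Gaussian, $W'$ is Wishart with $N-1$ degrees of freedom, and the three are independent. The first query reveals $(s,\xi)$, and later queries amount to queries to $W'$.

By induction, the transcript is a fixed function of independent pairs $(s_t,\xi_t)$ with $s_t\sim\chi^2_{N-t+1}$. The two experiments differ only in the degrees of freedom of the $s_t$. For $a\ge2$, Taylor's theorem gives
\[
\KL(\chi^2_a\mm\chi^2_{a+j})=\log\Gamma(\tfrac{a+j}2)-\log\Gamma(\tfrac a2)-\tfrac j2(\log\Gamma)'(\tfrac a2)\le\frac{j^2}{2a}.
\]
For $T\le n/2$, the KL divergence between the transcripts is thus at most $9k^2T/n$. Pinsker's inequality completes the proof.
\end{proof}

\subsection{Repairing the Poincar\'e constant}

We need Milman's stability theorem \cite{Mil09}: two log-concave measures at total variation distance at most $1/2$ have Poincar\'e constants within a universal factor of each other.

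\begin{lemma}\label{lem:repair}
On the event \eqref{eq:good}, there is a convex $C^2$ function $U$ on $\R^n$, with Gibbs measure $\pi_U$, that has the following properties.
\begin{enumerate}
\item[(a)] $\min U=0$ and $U(0)\le3D$. Also, $U=2f+U(0)$ on a neighborhood of $B=\{f\ge-0.3D\}$.
\item[(b)] $U$ is $\beta$-smooth with $\beta=Cb$, and $\pi_U$ has Poincar\'e constant at most $C$.
\item[(c)] $\pi_U(B)\le e^{-D/4}$ and $\cN(0,I/2\beta)\le e^{CD}\pi_U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x_\star$ minimize $f$, let $q=f-\min f$, and let $(e_j)$ be an orthonormal eigenbasis of $H$. Put
\[
\ell(x)=\sum_j\log\cosh\ip{e_j,x-x_\star}.
\]
By Cauchy--Schwarz and \eqref{eq:good},
\begin{equation}\label{eq:ell}
0\le\ell\le\sqrt{2q\tr H^{-1}}\le(q+D)/200.
\end{equation}
Choose a convex $C^2$ function $\psi$ with $\psi(t)=0$ for $t\le D/4$, with $\psi(t)=t-3D/8$ for $t\ge D/2$, and with $\psi''\le C/D$. Then $0\le\psi'\le1$. Define
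\[
U=q+\ell+\psi(q-\ell).
\]

(a) We have $U\ge0=U(x_\star)$. On $B$ we have $q\ge0.6D$, so $q-\ell>D/2$ by \eqref{eq:ell}. Thus $U=2q-3D/8$ near $B$. Since $0\in B$ and $f(0)=0$, (a) follows.

(b) The Hessian is
\[
\nabla^2U=(1+\psi')H+(1-\psi')\nabla^2\ell+\psi''\,\nabla(q-\ell)\nabla(q-\ell)^{\mathsf T}\succeq0.
\]
Where $\psi''\ne0$, \eqref{eq:ell} forces $q\le D$. There $|\nabla q|^2\le18bD$ and $|\nabla\ell|^2\le n\le D$. Hence $\nabla^2U\preceq CbI$.

The measure $\rho\propto e^{-q-\ell}$ is a product of log-concave factors proportional to $e^{-\lambda t^2/2}/\cosh t$. Each factor has variance at most that of the factor with $\lambda=0$. A log-concave measure on $\R$ has Poincar\'e constant at most $12$ times its variance \cite{Bob99}. By tensorization, $\rho$ has Poincar\'e constant $O(1)$.

By \eqref{eq:dil}, $\rho(q\ge t)\le2^ne^{-t/2}$, so $\rho(q\ge D/4)\le1/2$. Now $U\ge q+\ell$, with equality on $\{q\le D/4\}$. Therefore $\pi_U\le2\rho$, and Milman's theorem applies.

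(c) First, $\pi_U(B)\le2^{n+1}e^{-0.3D}\le e^{-D/4}$. Next, smoothness and $|\nabla U(0)|^2\le2\beta U(0)$ give $U(x)\le2U(0)+\beta|x|^2$. Also, $\int e^{-U}\le(2\pi)^{n/2}\det H^{-1/2}$. So the density ratio is at most $e^{2U(0)}\det(H/2\beta)^{-1/2}\le e^{6D+Cn}$.
\end{proof}

\subsection{Proof of the main result}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) For a large constant $C_1$ and then a small constant $c_1$, take
\[
n=\lfloor c_1\min\{\sqrt{\kappa\Delta},\Delta,d\}\rfloor,\qquad b=\min\{n,\kappa/C_1\}.
\]
Then $D=\Lambda\max\{n,C_1n^2/\kappa\}\le\Lambda C_1c_1\Delta$. On $\R^n\times\R^{d-n}$, set
\[
V(x,w)=U(x)-U(0)+\tfrac12|w|^2,\qquad\mu_0=\cN(0,I/2\beta)\otimes\cN(0,I).
\]
The law $\mu_0$ does not depend on $W$. By Lemma~\ref{lem:repair}, Assumption~\ref{as} holds with parameters $\kappa$ and $\Delta$ whenever \eqref{eq:good} does.

Let $T=\lfloor c_0n\rfloor$, and suppose that the algorithm makes at most $T/200$ expected queries on every instance. Stop it after $T-1$ queries, which changes its output law by at most $0.01$. Count the output as one more query.

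Run the stopped algorithm against the potential $2f(x)+\frac12|w|^2$. By Lemma~\ref{lem:wishart}, with probability at least $0.94$ the event \eqref{eq:good} holds and every query has $x\in B$. Fix a matrix $W$ satisfying \eqref{eq:good} for which the latter event has probability at least $0.94$. By Lemma~\ref{lem:repair}(a), on that event the run against $V$ is identical.

The original algorithm therefore outputs a point with $x\in B$ with probability at least $0.9$. The target gives this set mass at most $e^{-D/4}$, a contradiction.

(ii) Use the same construction with $d$ in place of $\Delta$. Then $D\gtrsim d$. For small $c_1$ we also have $U(0)\le d/100$ and $n\le d/2$. Choose a convex $C^2$ function $\omega$ that is constant on $(-\infty,0]$, equals the identity on $[d/100,\infty)$, and has $\omega''\le C/d$. Put $\widetilde V=\omega\circ V$.

This potential is convex, and it is minimized at the origin because $V(0)=0$. Where $\omega''(V)\ne0$, we have $|\nabla V|^2\le2\beta(V-\min V)\le\beta d$. So $\widetilde V$ is $C\beta$-smooth.

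Moreover $\widetilde V\ge V$, with equality whenever $|w|^2\ge d/25$. That event has $\pi$-probability at least $1/2$. Hence $\widetilde\pi\propto e^{-\widetilde V}$ satisfies $\widetilde\pi\le2\pi$, and its Poincar\'e constant is $O(1)$ by Milman's theorem. So $\widetilde V$ is admissible if $C_1$ is large enough.

A query to $\widetilde V$ can be answered with one query to $V$. As in (i), a fast algorithm has $x\in B$ with probability at least $0.9$ on some instance. Any law within $1/4$ of its output gives this set mass at least $0.65$, while $\widetilde\pi$ gives it at most $2e^{-D/4}$. By data processing, such a law has KL error at least $D/10$. This exceeds $cd$ when $c$ is small enough.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:low}}\label{app:low}

\subsection{Proof of Lemma~\ref{lem:energy}}

For a function $\varphi(x,p)$, let $\cQ\varphi(x,p)=\E\varphi(x+\tau p,p)$, where $\tau$ is exponential with mean $h$. Powers of $\cQ$ average against gamma densities. This fact and integration by parts give
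\[
\E[\tau\varphi(x+\tau p,p)]=h\cQ^2\varphi,\qquad\E[\tau^2\varphi(x+\tau p,p)]=2h^2\cQ^3\varphi,\qquad h\cQ\ip{g,p}=\cQ F-F.
\]
Write $G=|g|^2$ and define
\[
H_1=\cQ F+\tfrac12|p|^2,\qquad H_2=\tfrac12h^2\cQ^2(\cQ-I)G,\qquad\widetilde H=H_1+H_2.
\]
Since $|g(x+tp)|\le|g(x)|+t|p|$, we have $\cQ^jG\lesssim H$ for $j\le4$. Together with smoothness, this gives $\widetilde H=H+h\ip{g,p}+O(h^2H)$.

Let $v=p'-p=-\tau g(x')+h^2\xi$. The gradient $\nabla_pH_1=p+h\cQ^2g$ is $(1+2h^2)$-Lipschitz in $p$. So
\[
H_1(x',p')\le H_1(x',p)+\ip{p+h\cQ^2g(x',p),v}+(\tfrac12+h^2)|v|^2.
\]
Taking expectations,
\[
\E H_1(x',p')\le\cQ^2F+\tfrac12|p|^2-h\cQ^2\ip{g,p}-h^2\cQ^2\ip{g,\cQ^2g}+h^2\cQ^3G+Ch^4(H+n).
\]
The first three terms sum to $H_1$. By polarization and the Lipschitz bound on $g$,
\[
\ip{g,\cQ^2g}\ge\tfrac12(G+\cQ^2G)-3h^2|p|^2.
\]
Therefore
\[
\E H_1(x',p')\le H_1-\tfrac12h^2\cQ^2(\cQ-I)^2G+Ch^4(H+n).
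\]
The middle term is cancelled by $\E H_2(x',p)-H_2=\frac12h^2\cQ^2(\cQ-I)^2G$. Finally,
\[
|H_2(x',p')-H_2(x',p)|\lesssim h^3|v|\,\bigl(|g(x')|+h|p|+h|v|\bigr).
\]
Since $\E|v|^2\lesssim h^2(H+n)$, the right side has expectation $O(h^4(H+n))$. \qed

\subsection{Proof of Lemma~\ref{lem:flight}}

Free flight preserves $\ent(X,P)$. So the integrand in the lemma equals
\[
B(t)=\E|P|^2+n\log(2\pi)-2\ent(X,P)+3\ent(X_t)-\ent(\nu).
\]

\emph{Reductions.}
The function $\phi(t)-\frac12t^2\E|P|^2$ is an infimum of affine functions of $t$, indexed by the couplings of $(X,P)$ with $Y\sim\nu$. This set of couplings is compact in $W_2$. The minimizer $Y=T_t(X_t)$ is unique because $X_t$ has a density. The function is thus concave and differentiable, and $\phi'$ is as stated. By concavity, it suffices to prove $\phi''\le B$ wherever $\phi''$ exists.

We may also add independent $\cN(0,\sigma^2I)$ noise to $X$. This does not decrease $\ent(X,P)$. As $\sigma\downarrow0$, the smoothed $\ent(X_t)$ decreases to its original value. The smoothed $\phi$ converges to the original one, and its derivative converges by concavity. So the integrated inequality passes to the limit.

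\emph{The second derivative.}
Shift time so that $t=0$. Let $E=\{|P|\le L\}$ for a large $L$, and let $\rho$ be the density of $X$ restricted to $E$. Let $v(x)$ and $\Theta(x)$ be the mean and covariance of $P$ given $X=x$ and $E$. Because of the added noise, $\rho$, $v$, and $\Theta$ are smooth. Put $\bar P=v(X)$ on $E$ and $\bar P=P$ otherwise.

Write $T_s=\nabla\varphi_s$, with $\varphi_s$ convex and $\varphi_s(0)=0$. By stability of optimal potentials \cite{dBL19}, $\varphi_s\to\varphi_0$ locally uniformly. Kantorovich duality gives
\[
\phi(s)\le\tfrac12W_2^2(\law(X+s\bar P),\nu)+\tfrac12s^2\E|P-\bar P|^2-J_s,
\]
where $J_s=\E[\varphi_s(X+sP)-\varphi_s(X+s\bar P)]$. Coupling $X+s\bar P$ with $T_0(X)$, we get
\begin{equation}\label{eq:taylor}
\phi(s)\le\phi(0)+s\phi'(0)+\tfrac12s^2\E|P|^2-J_s.
\end{equation}

Let $0\le\chi\le1$ be smooth and compactly supported. By the conditional Jensen inequality, inserting the factor $\chi(X)\mathbf 1_E$ can only decrease $J_s$. The resulting expression is $\int\varphi_sw_s$, where $w_s$ is a difference of two densities.

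For small $s$, the map $x\mapsto x+sv(x)$ is a diffeomorphism near the support of $\chi$. So $w_s(x)$ is smooth in $(s,x)$ and supported in a fixed compact set. Testing against smooth functions identifies its expansion:
\[
w_s=\tfrac12s^2\sum_{i,j}\partial_{ij}(\chi\rho\Theta_{ij})+o(s^2)\quad\text{uniformly in }x.
\]
The distributional Hessian of $\varphi_0$ dominates its Alexandrov Hessian $\nabla^2\varphi_0$. Hence
\[
\liminf_{s\to0}2J_s/s^2\ge\int\chi\rho\tr(\Theta\nabla^2\varphi_0).
\]
Let $\chi\uparrow1$ and $L\to\infty$. By Fatou's lemma and \eqref{eq:taylor},
\[
\phi''(0)\le\E|P|^2-\E\tr\bigl(\cov(P\mid X)\,\nabla^2\varphi_0(X)\bigr).
\]

\emph{Entropies.}
Positive definite matrices satisfy $\tr(AA')\ge n+\log\det A+\log\det A'$. Since Gaussians maximize entropy,
\[
\E\log\det\cov(P\mid X)\ge2\ent(X,P)-2\ent(X)-n\log(2\pi e).
\]
The Jacobian equation \cite{McC97} gives $\E\log\det\nabla^2\varphi_0(X)=\ent(\nu)-\ent(X)$. Together these yield $\phi''(0)\le B(0)$. \qed

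\section{Proofs for Section~\ref{sec:app}}\label{app:app}

Let $(P_t)$ be the semigroup of the Langevin diffusion $dX_t=-\nabla V(X_t)\,dt+\sqrt2\,dB_t$.

\subsection{Proof of Lemma~\ref{lem:renyi}}

Put $Q(x)=|x-y|^2$. By Jensen's inequality, $\pi_{y,\eta}\le\exp(\E_\pi Q/2\eta)\,\pi$. This proves the lemma if $|y-m|^2\ge\kappa d$, so assume the opposite.

Let $\mu=\pi_{y,\eta/2}$ and $A=\KL(\mu\mm\pi)$. Again by Jensen's inequality,
\begin{equation}\label{eq:gibbs}
\Ren(\pi_{y,\eta}\mm\pi)\le\log\E_\pi e^{-(Q-\E_\pi Q)/\eta}=\frac{\E_\pi Q-\E_\mu Q}\eta-A.
\end{equation}
Let $x\mapsto x+u(x)$ be the optimal map from $\pi$ to $\mu$. It is Lipschitz by Caffarelli's theorem \cite{Caf00}, since $\pi$ is log-smooth and $\mu$ is strongly log-concave. We have $\E_\mu Q\ge\tr\cov\mu\ge\tr\Sigma+2\E_\pi\ip{x-m,u}$. Hence
\begin{equation}\label{eq:Q}
\E_\pi Q-\E_\mu Q\le|y-m|^2+2\,|\E_\pi\ip{x-m,u}|.
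\end{equation}

The Jacobian equation, convexity of $V$, and integration by parts give
\[
A=\E_\pi[V(x+u)-V(x)-\log\det(I+\nabla u)]\ge\E_\pi[\tr\nabla u-\log\det(I+\nabla u)].
\]
For $t>-1$ we have $t-\log(1+t)\ge\frac14\min\{t^2,|t|\}$. So $|t|\le\theta+4\theta^{-1}(t-\log(1+t))$ for every $\theta\in(0,1]$. Summing over the eigenvalues of the symmetric matrix $\nabla u$ bounds its nuclear norm:
\[
\E_\pi\|\nabla u\|_*\le\theta d+4A/\theta.
\]

Next, apply the semigroup to the identity map coordinatewise:
\[
\E_\pi\ip{x-m,u}=\int_0^{t_0}\E_\pi\ip{\nabla P_t\mathrm{id},\nabla u}\,dt+\E_\pi\ip{P_{t_0}\mathrm{id}-m,u}.
\]
Synchronous coupling shows that $P_t\mathrm{id}$ is $1$-Lipschitz. So the integral is at most $t_0\E_\pi\|\nabla u\|_*$ in absolute value.

Since $\E_\mu Q\le\E_\pi Q\le2\kappa d$, we have $\|u\|_{L^2(\pi)}\le3\sqrt{\kappa d}$. By the Poincar\'e inequality, the last term is at most $3\kappa d\,e^{-t_0/\kappa}=\kappa$ in absolute value.

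Substitute these bounds into \eqref{eq:Q} and \eqref{eq:gibbs} with $\theta=8t_0/\eta$. The terms containing $A$ cancel. What remains is $|y-m|^2/\eta+16t_0^2d/\eta^2+2\kappa/\eta$, and $2\kappa/\eta\le1$. \qed

\subsection{Proof of Lemma~\ref{lem:prox}}

Along the Langevin flow, the squared Wasserstein speed is bounded by the entropy dissipation \cite{OV00}. Thus $W_2^2(\mu,\mu P_t)\le t\,\KL(\mu\mm\pi)$. Also,
\[
W_2^2(\mu P_t,\pi)\le2\kappa\chi^2(\mu P_t\mm\pi)\le2\kappa e^{a-2t/\kappa}.
\]
Taking $t=\eta/2$ gives $W_2^2(\mu,\pi)\le\eta\,\KL(\mu\mm\pi)+4\kappa\delta$. By data processing,
\[
\KL(\mu\mathsf P_\eta\mm\pi)\le\KL(\mu*\gamma_\eta\mm\pi*\gamma_\eta)\le\frac{W_2^2(\mu,\pi)}{2\eta}\le\frac12\KL(\mu\mm\pi)+2\delta.
\]
The kernel $\mathsf P_\eta$ does not increase $\Ren(\cdot\mm\pi)$, so we can iterate this estimate, starting from $\KL(\mu\mm\pi)\le a$. \qed

\end{document}
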